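# CONVERGENCE RATES FOR OPTIMAL POLICIES IN MULTISTAGE STOCHASTIC LINEAR PROGRAMMING WITH NOISY COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Multistage stochastic linear programs with random costs, right-hand sides and matrices are considered. Data and decisions are bounded, recourse is relatively complete with a uniform error bound, and the costs of the intermediate stages contain a noise which has a bounded density and does not affect later data. No growth condition is imposed, and the remaining data have an arbitrary distribution. Under adapted perturbations, the expected error of the whole optimal policy is proved to be of first order in a stagewise Prokhorov distance and of order $p/(p+1)$ in the $L^p$-distance. These estimates hold in the mean over the first-stage cost vector and, up to a logarithmic factor, for almost every such vector. The exponents are optimal and do not depend on the number of stages. Rates for scenario trees follow. An example shows that generic deterministic costs cannot replace the noise.

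## 1. Introduction

A stochastic program is usually solved after its data have been replaced by an approximation. Römisch and Wakolbinger [14] estimated the resulting error in terms of metrics for weak convergence, allowing costs, right-hand side and technology matrix to be random. They confined themselves to the optimal value and to two stages. What is implemented, however, is a decision, and with several stages a whole policy.

Much less is known about the error of decisions. For two stages, Hölder and Lipschitz estimates are proved in [12], [13], [19] under strong convexity or second-order growth. Without such conditions there are estimates for the sets of $\varepsilon$-optimal solutions, with constants that blow up as $\varepsilon\to0$ ([15], [5]). For several stages, the optimal value is Lipschitz continuous in distances that account for information ([6], [11]). Convergence of solutions without rates is treated in [10], [5]; for recent quantitative work see [21]. We know of no earlier rate for exact optimal policies that allows random matrices and assumes no growth condition.

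We derive such rates for the problem

$$\min\Big\{E\Big[\sum_{t=1}^T c_t^Tx_t+Q(z_{T+1},x_T)\Big]\ \Big|\ x_t\in U\ \ \mathcal F_t\text{-measurable},\ \ B_tx_t+A_tx_{t-1}\le b_t\ \ (1\le t\le T)\Big\}.\tag{1.1}$$

Here $U:=[-1,1]^m$, $x_0:=0$, and $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{T+1}$ is a filtration on a standard Borel probability space $\Omega$, with $\mathcal F_1$ trivial. The data $z_t=(c_t,B_t,A_t,b_t)$ for $t\le T$ and $z_{T+1}=(a,b,A)$ are adapted. The last stage is

$$Q(z_{T+1},x):=\inf\{a^Ty\mid Wy=b-Ax,\ y\ge0\},$$

with a fixed complete recourse matrix $W$. For $T=1$ this is the recourse problem of [14].

We write $\|\cdot\|$ for the maximum norm, taken over all entries and all stages, $|\cdot|_1$ for the sum norm, and $\|\cdot\|_p$ for the $L^p$-norm of $\|\cdot\|$. An adapted process $\tilde z$ is called *$\lambda$-near* $z$ if there are events $\Omega=E_1\supseteq\dots\supseteq E_{T+1}$, $E_t\in\mathcal F_t$, with

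$$\|\tilde z_t-z_t\|\le\lambda\ \text{ on }E_t\quad(t\le T+1),\qquad P(E_{t+1}|\mathcal F_t)\ge1-\lambda\ \text{ on }E_t\quad(t\le T).\tag{1.2}$$

This is a stagewise version of the Prokhorov metric $\rho$. Indeed, by Strassen's theorem [20], $\rho(\mu,\nu)\le\lambda$ holds exactly if $\mu$ and $\nu$ have a coupling whose components differ by more than $\lambda$ with probability at most $\lambda$.

We assume bounded data, relatively complete recourse with an error bound, and a noise with bounded density in $c_2,\dots,c_T$ which does not affect later data. The last assumption is familiar from dynamic discrete choice [16], and it is void for $T=1$. Our main result (Theorem 3.3) provides functions $\Lambda_\lambda$ of the first-stage cost such that optimal policies $x$ for $z$ and $\tilde x$ for $\tilde z$ satisfy

$$E\|\tilde x-x\|\le\Lambda_\lambda(c_1),\qquad \int\Lambda_\lambda(c_1)\,dc_1\le C\lambda,$$

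whenever $\tilde z$ is $\lambda$-near $z$ or $\|\tilde z-z\|_p\le\lambda^{1+1/p}$. The constant does not depend on the distribution, except through the bounds in the assumptions. The process $\tilde z$ need not contain any noise, so it may be a finite scenario tree.

It is well known that a random or generic linear term stabilizes a single minimization ([8], [3]; see [2] for related integral bounds on subdifferentials). Using generic quadratic growth stage by stage, however, loses a square root at each stage. Moreover, the cost-to-go functions of (1.1) are in general neither smooth nor polyhedral, and their kinks have arbitrary directions.

In Section 2 we therefore introduce a comparison of subgradients which survives the operations of dynamic programming. Section 3 contains the rates and their application to scenario trees. In Section 4 we show that the exponents are optimal and that the first-order rate fails if the noise is replaced by generic deterministic costs.

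## 2. Behaviour of subgradients under expectation and partial minimization

Let $\lambda\in\,]0,1]$. A *slab measure* on $\mathbb R^k$ is a finite Borel measure $\sigma$ on the pairs $(g,s)\in\mathbb R^k\times\mathbb R$ under which $g$ is bounded. We denote its total mass by $|\sigma|$ and put

$$h_\sigma(x,w):=\int|g^Tw|\;1\{|g^Tx+s|\le1\}\,\sigma(dg,ds)\qquad(x,w\in\mathbb R^k).$$

Then $h_\sigma(x,\cdot)$ is the support function of a symmetric compact convex set $Z_\sigma(x)$, a zonoid. We recall [17, Section 5.3] that a set in $\mathbb R^n$ with support function $\int|g^Tw|\,\tau(dg)$ has volume

$$\frac{2^n}{n!}\int|\det(g_1,\dots,g_n)|\,\tau(dg_1)\cdots\tau(dg_n).\tag{2.1}$$

The directional derivative of a convex function $F$ is denoted by $DF(x;w)$.

**2.1 Definition:** Let $F,G:\mathbb R^k\to\mathbb R$ be convex. We call $G$ *$(\lambda,\sigma)$-close* to $F$ if

$$DG(u;w)+DF(x;-w)\le h_\sigma(x,w)\qquad(\|x\|\le2,\ \|u-x\|\le\lambda,\ w\in\mathbb R^k).\tag{2.2}$$

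Equivalently, $\partial G(u)-\partial F(x)\subseteq Z_\sigma(x)$ for these $x,u$. This is a restriction even for $G=F$. We shall use three rules.

(i) The left side of (2.2) is linear in $(G,F)$, and the right side is linear in $\sigma$. So closeness relations may be added. They may also be integrated, if the Lipschitz constants and the vectors $g$ are uniformly bounded, as they always are below.

(ii) Closeness persists if we introduce variables on which the functions do not depend, and pad $g$ with zeros.

(iii) Let $e_1,\dots,e_k$ be the unit vectors. The measure $\sigma_\lambda^0:=2\lambda\sum_i\delta_{(e_i/2,0)}$ has mass $2k\lambda$, and $h_{\sigma_\lambda^0}(x,w)=\lambda|w|_1$ for $\|x\|\le2$. Hence an additional term $C\lambda|w|_1$ in (2.2) costs mass $O(\lambda)$.

We first treat a single scenario.

**2.2 Lemma:** Let $Z$ be a bounded convex subset of a Euclidean space. Let $f:Z\times\mathbb R^k\to\mathbb R$ be continuous, and convex in its second argument. Suppose that at each point $f$ agrees with one of the functions

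$$f_j(z,x)=g_j(z)^Tx+s_j(z)\qquad(j=1,\dots,N),$$

where $g_j,s_j$ are polynomial. Then there are slab measures $\sigma_z$, measurable in $z$, such that $|\sigma_z|\le C\lambda$ and $f(\tilde z,\cdot)$ is $(\lambda,\sigma_z)$-close to $f(z,\cdot)$ for all $z,\tilde z\in Z$ with $\|\tilde z-z\|\le\lambda$. The constant $C$ does not depend on $z$ or $\lambda$.

**Proof:** Let $L\ge1$ be a Lipschitz constant of all $g_j$ on $Z$ and of all $f_j$ on $Z\times[-3,3]^k$. On a convex set, a continuous selection of finitely many $L$-Lipschitz functions is $L$-Lipschitz [18, Section 4.1]. This applies to $f$.

Take $x,u,w$ as in (2.2). Some $f_i(\tilde z,\cdot)$ agrees with $f(\tilde z,\cdot)$ along a sequence $u+\theta_nw$ with $\theta_n\downarrow0$. Thus $f_i(\tilde z,u)=f(\tilde z,u)$, and the first derivative in (2.2) equals $g_i(\tilde z)^Tw$. In the same way, the second equals $-g_j(z)^Tw$ for some $j$ with $f_j(z,x)=f(z,x)$. Their sum is at most

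$$|(g_i(z)-g_j(z))^Tw|+L\lambda|w|_1.$$

Furthermore,

$$|f_i(z,x)-f_j(z,x)|\le|f_i(z,x)-f_i(\tilde z,u)|+|f(\tilde z,u)-f(z,x)|\le2L\lambda.$$

It therefore suffices to place mass $2L\lambda$ at each of the $N^2$ points $(g_i(z)-g_j(z),\,s_i(z)-s_j(z))/(2L\lambda)$ and to add $L\sigma^0_\lambda$. □

For convex $G:\mathbb R^m\times\mathbb R^m\to\mathbb R$ we put

$$v_{G,c}(x):=\min\{G(x,y)+c^Ty\mid y\in U\}.$$

The next theorem shows that, after integration over $c$, this operation preserves closeness with mass $O(\lambda)$. It is essential that the bounds do not depend on $G$.

**2.3 Theorem:** Let $L\ge1$, let $F:\mathbb R^m\times\mathbb R^m\to\mathbb R$ be convex and $L$-Lipschitz, and let $\sigma$ be a slab measure on $\mathbb R^{2m}$ with $|\sigma|\le L\lambda$. Then there are nonnegative Borel functions $\Theta,\Psi$ and a slab measure $\bar\sigma$ on $\mathbb R^m$ with

$$\int\Theta(x,c)\,dc\le C\lambda,\qquad\int\Psi(x,w,c)\,dc\le h_{\bar\sigma}(x,w),\qquad|\bar\sigma|\le C\lambda\qquad(\|x\|\le2),\tag{2.3}$$

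where $C=C(m,L)$, which have the following property. Suppose that $F$ itself and a convex $L$-Lipschitz function $G$ are both $(\lambda,\sigma)$-close to $F$. Let $\|x\|\le2$, $\|u-x\|\le\lambda$ and $\|c\|\le L$. Then:

a) If $y^*\in U$ attains $v_{F,c}(x)$, and $\tilde y\in U$ attains $v_{G,c}(u)$ up to $\varepsilon\ge0$, then
$$\|\tilde y-y^*\|\le\Theta(x,c)+\varepsilon/\lambda.$$

b) $Dv_{G,c}(u;w)+Dv_{F,c}(x;-w)\le\Psi(x,w,c)$ for all $w\in\mathbb R^m$.

If $F$ and $\sigma$ depend measurably on a parameter, so do $\Theta$, $\Psi$ and $\bar\sigma$.

**Proof:** *Step 1: removal of the constraint.* Put $\chi(y):=(2L+2)\sum_i(|y_i|-1)_+$. For a vector $\ell$ with $\|\ell\|\le\lambda$, to be chosen later, let

$$F^*(x,y):=F(x,y)+\chi(y),\qquad G^*(x,y):=G(x,y)+\chi(y)+\ell^Ty.$$

For $\theta\in[0,1]$ put $G_\theta:=(1-\theta)F^*+\theta G^*$ and $u_\theta:=(1-\theta)x+\theta u$.

Let $\tau$ be the sum of $\sigma$, $\sigma^0_\lambda$ and the measure that Lemma 2.2 provides for $\chi$. Then $|\tau|\le C\lambda$, and every $G_\theta$ is $(\lambda,\tau)$-close to $F^*$. The slope of $\chi$ exceeds $L+\|c\|+\|\ell\|$. Hence, for any first argument, $G_\theta+c^Ty$ attains its minimum over $y\in\mathbb R^m$, and only at points of $U$. Denote this minimum by $v_\theta(\cdot)$. We have $v_0=v_{F,c}$, and $v_1=v_{G,c}$ if $\ell=0$.

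*Step 2: a connected set.* By the subgradient inequality,

$$\Gamma_\theta:=\{(y,q)\mid(q,-c)\in\partial G_\theta(u_\theta,y)\}=\operatorname{argmin}_y\{G_\theta(u_\theta,y)+c^Ty\}\times\partial v_\theta(u_\theta).$$

These sets are nonempty, convex and uniformly bounded, and the graph of $\theta\mapsto\Gamma_\theta$ is closed. A compact set which projects onto $[0,1]$ with connected fibres is connected. Hence $\Gamma:=\bigcup_\theta\Gamma_\theta$ is connected.

*Step 3: covering by cubes.* Fix $w$. For $y\in2U$, let $(q^x,q^y)$ be the element of least Euclidean norm in $\partial F^*(x,y)$. Let $M(y)\subseteq\mathbb R^m$ and $M_w(y)\subseteq\mathbb R^{1+m}$ be the images of $Z_\tau(x,y)$ under

$$(g^x,g^y)\mapsto g^y\qquad\text{and}\qquad(g^x,g^y)\mapsto(w^Tg^x,g^y).$$

Note that $M(y)\supseteq\lambda U$. The length of the chords of $M_w(y)$ parallel to the first axis is a nonnegative concave function on $M(y)$. Comparison with a cone shows that each such chord has length at most

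$$l(y):=(m+1)\operatorname{vol}M_w(y)/\operatorname{vol}M(y).$$

Let $I(y,c)$ be the indicator of the condition $-c-q^y\in M(y)$.

Suppose that $(y',q)\in\Gamma$ and $\|y'-y\|\le\lambda$. Then $y\in2U$, and closeness gives $(q-q^x,-c-q^y)\in Z_\tau(x,y)$. So $I(y,c)=1$, and $w^Tq$ lies in an interval of length at most $l(y)$ which does not depend on $(y',q)$.

Now cover $\mathbb R^m$ by the cubes $y+\lambda U$, where $y$ runs through a translate of $2\lambda\mathbb Z^m$. By Step 2, the images of $\Gamma$ under $(y',q)\mapsto y'_i$ and $(y',q)\mapsto w^Tq$ are intervals. Their lengths are therefore at most $2\lambda\sum I(y,c)$ and $\sum I(y,c)\,l(y)$, respectively, with sums over the lattice points in $2U$. Averaging over the translates yields the bounds

$$\Theta(x,c):=(2\lambda)^{1-m}\int_{2U}I(y,c)\,dy,\qquad\Psi(x,w,c):=(2\lambda)^{-m}\int_{2U}I(y,c)\,l(y)\,dy.$$

They do not involve $G$, $u$ or $\ell$. Taking $\ell=0$ proves b).

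For a) we use Ekeland's argument [4]. Let $y'$ minimize

$$y\mapsto G(u,y)+\chi(y)+c^Ty+\lambda|y-\tilde y|_1.$$

Comparison with $y=\tilde y$ gives $\lambda|y'-\tilde y|_1\le\varepsilon$. The optimality condition provides $\ell$ with $\|\ell\|\le\lambda$ such that $y'$ minimizes $G^*(u,y)+c^Ty$. For this $\ell$, both $y'$ and $y^*$ are first components of points of $\Gamma$. Hence $\|y'-y^*\|\le\Theta(x,c)$, and a) follows.

*Step 4: the integrals.* To a point $(g_j^x,g_j^y,s_j)$ we associate the slab

$$S_j:=\{y\in2U\mid|x^Tg_j^x+y^Tg_j^y+s_j|\le1\}.$$

A linear change of variables shows that

$$|\det(g_1^y,\dots,g_m^y)|\operatorname{vol}(S_1\cap\dots\cap S_m)\le2^m.\tag{2.4}$$

Since $\int I(y,c)\,dc=\operatorname{vol}M(y)$, formulas (2.1) and (2.4) give

$$\int\Theta(x,c)\,dc\le(2\lambda)^{1-m}\,\frac{4^m}{m!}\,|\tau|^m\le C\lambda.$$

Next we apply (2.1) to $M_w(y)$ and expand the determinant along the first coordinate:

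$$\int\Psi(x,w,c)\,dc=\frac{2}{m!\,\lambda^m}\int\Big|\sum_{j=0}^md_j\,w^Tg_j^x\Big|\operatorname{vol}(S_0\cap\dots\cap S_m)\,d\tau^{\otimes(m+1)}.\tag{2.5}$$

Here $d_j:=(-1)^j\det(g_i^y)_{i\ne j}$, so that $\sum_jd_jg_j^y=0$. The integrand vanishes if $d:=\sum_j|d_j|=0$. Otherwise put

$$(\bar g,\bar s):=d^{-1}\sum_jd_j\,(g_j^x,s_j).$$

If we combine the inequalities defining the $S_j$ with the weights $d_j/d$, the variable $y$ drops out. Hence $\bigcap_jS_j$ is empty unless $|\bar g^Tx+\bar s|\le1$. By (2.4), its volume is at most $2^m/\max_j|d_j|\le(m+1)2^m/d$. The integrand in (2.5) is thus at most

$$(m+1)2^m\,|\bar g^Tw|\;1\{|\bar g^Tx+\bar s|\le1\}.$$

Let $\bar\sigma$ be the image under $(\bar g,\bar s)$ of $\tau^{\otimes(m+1)}$ restricted to $\{d>0\}$, multiplied by $(m+1)2^{m+1}/(m!\,\lambda^m)$. Since $\|\bar g\|\le\max_j\|g_j^x\|$, this is a slab measure. It satisfies the second inequality in (2.3), and its mass is at most $C\lambda^{-m}|\tau|^{m+1}\le C\lambda$.

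Measurable dependence on a parameter follows from these formulas, because the subgradient of least norm is a Borel function of the convex function and the point. □

**2.4 Remark:** The passage to $(\bar g,\bar s)$ is a Fourier–Motzkin elimination for slabs. It is related to the fact that fibre bodies of zonoids are zonoids [9]. What matters here is that the positions of the slabs are carried along with their directions, so that the theorem can be iterated.

## 3. Convergence rates for optimal policies of multistage problems

Fix $R,\kappa,H>0$ and sets $X_0=\{0\}$, $X_1,\dots,X_T\subseteq U$. For $t\le T$, a value $(c,B,A,b)$ of $z_t$ is *admissible* if its norm is at most $R$ and if, for each $x\in X_{t-1}$, the set $Y:=\{y\in U\mid By+Ax\le b\}$ satisfies

$$\emptyset\ne Y\subseteq X_t,\qquad\operatorname{dist}(y,Y)\le\kappa\,\|(By+Ax-b)_+\|\quad(y\in U).\tag{3.1}$$

The error bound holds for some $\kappa$ if $B$ is deterministic [7], in which case equations are allowed. For random $B$ it holds under a uniform Slater condition. A value of $z_{T+1}$ is admissible if it lies in the convex set

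$$Z:=\{(a,b,A)\mid\|(a,b,A)\|\le R,\ W^Tu\le a\text{ for some }u\}.$$

An adapted process is admissible if all its values are.

The unperturbed process $z$ is assumed to be admissible and to satisfy the following noise condition.

**(N)** There is an adapted process $(\xi_t)$ with values in Polish spaces such that $(B_t,A_t,b_t)$ is a Borel function of $\xi_t$, and $z_{T+1}$ is a Borel function of $\xi_{T+1}$. For $2\le t\le T$, the conditional law of $(\xi_t,c_t)$ given $\mathcal F_{t-1}$ is

$$P_t(\xi_{t-1},d\xi)\,\pi_t(\xi,c)\,dc,$$

where $P_t$ is a Markov kernel and the $\pi_t(\xi,\cdot)$ are probability densities bounded by $H$. The conditional law of $\xi_{T+1}$ given $\mathcal F_T$ is $P_{T+1}(\xi_T,d\xi)$.

Since $\xi_t$ may record its own history, no Markov property of the data is implied. For instance, (N) holds if one takes any bounded process and adds to $c_2,\dots,c_T$ bounded random vectors with bounded densities, independent of each other and of that process.

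We regard $c_1$ as a parameter with $\|c_1\|\le R$. From now on, constants $C$ depend only on $T$, the dimensions, $W$, $R$, $\kappa$ and $H$.

We begin by replacing the constraints with penalties. By [14, Lemma 3.1], $Q$ is continuous on $Z\times\mathbb R^m$ and agrees at each point with one of finitely many functions $(C_ja)^T(b-Ax)$, where the matrices $C_j$ depend only on $W$. Let $L_T$ be a Lipschitz constant of $Q(z,\cdot)$ for all $z\in Z$. For $t=T,\dots,1$ put

$$K_t:=\kappa(mR+L_t)+1,\qquad L_{t-1}:=mRK_t,$$
$$f_t((c,B,A,b),x,y):=c^Ty+K_t\|(By+Ax-b)_+\|.$$

Lemma 2.2 applies to $Q$ on $Z$, and to each $f_t$ on the ball of radius $2R$.

Let $\mathcal Z$ be the set of adapted processes $\zeta$ with $\|\zeta\|\le R$ and $\zeta_{T+1}\in Z$. For $\zeta\in\mathcal Z$ define $v^\zeta_{T+1}:=Q(\zeta_{T+1},\cdot)$ and, for $t=T,\dots,1$,

$$V_t^\zeta:=E[v^\zeta_{t+1}|\mathcal F_t],\qquad G_t^\zeta(x,y):=f_t(\zeta_t,x,y)+V_t^\zeta(y),\qquad v_t^\zeta(x):=\min_{y\in U}G_t^\zeta(x,y).\tag{3.2}$$

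Conditional expectations are taken with respect to regular conditional probabilities. All these functions are convex, and $V_t^\zeta$, $v_{t+1}^\zeta$ are $L_t$-Lipschitz on $\mathbb R^m$. For an adapted $U$-valued policy $x$ put

$$J(\zeta,x):=E\Big[\sum_{t=1}^Tf_t(\zeta_t,x_{t-1},x_t)+Q(\zeta_{T+1},x_T)\Big].$$

**3.1 Lemma:** For $\zeta\in\mathcal Z$ we have $\min J(\zeta,\cdot)=v_1^\zeta(0)$ and

$$J(\zeta,x)-v_1^\zeta(0)=\sum_{t=1}^TE\big[G_t^\zeta(x_{t-1},x_t)-v_t^\zeta(x_{t-1})\big].\tag{3.3}$$

If $\zeta$ is admissible, then (1.1) with data $\zeta$ is solvable and has optimal value $v_1^\zeta(0)$.

**Proof:** Since $EV_t^\zeta(x_t)=Ev_{t+1}^\zeta(x_t)$, the sum telescopes, which gives (3.3). Its terms are nonnegative, and they vanish if each $x_t$ is a measurably selected minimizer in (3.2).

Let $\zeta$ be admissible and $x_{t-1}\in X_{t-1}$. By (3.1) and the choice of $K_t$, replacing an infeasible $y\in U$ by a nearest feasible point strictly decreases $G^\zeta_t(x_{t-1},y)$. By induction, the selected policy is feasible. On feasible policies, $J$ is the objective of (1.1). □

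By (N) and backward induction, $V^z_t$ depends on chance only through $\xi_t$. Hence

$$G_t^z(x,y)=F_t(\xi_t;x,y)+c_t^Ty,$$

where $F_t$ is determined by the functions and kernels in (N) and does not depend on $c_1$. For $\zeta\in\mathcal Z$ we put

$$F_t^\zeta(x,y):=G_t^\zeta(x,y)-c_t^Ty,$$

always subtracting the *unperturbed* cost. Thus $v_t^\zeta=v_{G,c_t}$ with $G=F_t^\zeta$, in the notation of Section 2.

**3.2 Lemma:** For $\delta\in\,]0,1]$ and $t\le T$ there are slab measures $\sigma_t^\delta(\xi)$ of mass at most $C\delta$ with the following property. If $\zeta\in\mathcal Z$ is $\delta$-near $z$, with events $E_t$, then $F_t^\zeta$ is $(\delta,\sigma_t^\delta(\xi_t))$-close to $F_t(\xi_t;\cdot)$ almost surely on $E_t$. The measures are measurable in $\xi$ and are determined by $\delta$ and the functions and kernels in (N).

**Proof:** We use backward induction, for all $\zeta$ simultaneously. This includes $\zeta=z$ with $E_t=\Omega$, which shows at each step that $F_t(\xi_t;\cdot)$ is almost surely close to itself.

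Assume the assertion for $t+1$, or let $t=T$. We claim that almost surely on $E_{t+1}$, for all $\|x\|\le2$, $\|u-x\|\le\delta$ and $w$,

$$Dv_{t+1}^\zeta(u;w)+Dv_{t+1}^z(x;-w)\le\psi(x,w),\tag{3.4}$$

where the random function $\psi\ge0$ satisfies

$$E[\psi(x,w)|\mathcal F_t]\le\int h_{\tau(\xi)}(x,w)\,P_{t+1}(\xi_t,d\xi)$$

for slab measures $\tau(\xi)$ of mass at most $C\delta$ that do not depend on $\zeta$.

For $t=T$ this follows from Lemma 2.2 applied to $Q$. For $t<T$, apply Theorem 2.3 to $F_{t+1}(\xi;\cdot)$ and $\sigma_{t+1}^\delta(\xi)$, obtaining $\Psi_\xi$ and $\bar\sigma_\xi$. By part b), (3.4) holds with $\psi(x,w):=\Psi_{\xi_{t+1}}(x,w,c_{t+1})$. By (N) and (2.3), we may take $\tau(\xi):=H\bar\sigma_\xi$.

Outside $E_{t+1}$, the left side of (3.4) is at most $2L_t|w|_1$. Integrating and using (1.2), we obtain almost surely on $E_t$, for all $x,u,w$ as above,

$$DV_t^\zeta(u;w)+DV_t^z(x;-w)\le\int h_{\tau(\xi)}(x,w)\,P_{t+1}(\xi_t,d\xi)+2L_t\delta|w|_1.$$

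By rules (i) and (iii), $V_t^\zeta$ is therefore close to $V_t^z$, with a measure of mass at most $C\delta$ which depends only on $\xi_t$.

The remaining summands of $F_t^\zeta$ and $F_t(\xi_t;\cdot)$ are the functions $f_t$ with data $\zeta_t-(c_t,0,0,0)$ and $(0,B_t,A_t,b_t)$. On $E_t$ these data differ by at most $\delta$, and the latter depend only on $\xi_t$. Lemma 2.2 and rules (i), (ii) complete the induction. □

A feasible policy is called $\varepsilon$-optimal if its cost exceeds the optimal value by at most $\varepsilon$.

**3.3 Theorem:** Let $z$ be admissible and satisfy (N). For every $\lambda\in\,]0,1]$ there is a Borel function $\Lambda_\lambda$ with

$$\int_{\|c_1\|\le R}\Lambda_\lambda(c_1)\,dc_1\le C\lambda$$

such that the following holds for all $\|c_1\|\le R$. Let $\tilde z$ be any admissible process for which

$$\tilde z\text{ is }\lambda\text{-near }z,\qquad\text{or}\qquad\|\tilde z-z\|_p\le\lambda^{1+1/p}\ \text{ for some }p\in[1,\infty].\tag{3.5}$$

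Then every optimal policy $x$ for $z$ and every $\lambda^2$-optimal policy $\tilde x$ for $\tilde z$ satisfy

$$E\|\tilde x-x\|\le\Lambda_\lambda(c_1).$$

The function $\Lambda_\lambda$ depends on $z$ only through the functions and kernels in (N).

**Proof:** In the first case of (3.5) put $\zeta:=\tilde z$. In the second case, let $\zeta_t$ be the point of the segment from $z_t$ to $\tilde z_t$ at distance $\min\{\lambda,\|\tilde z_t-z_t\|\}$ from $z_t$. Then $\zeta=\tilde z$ almost surely if $p=\infty$, while for $p<\infty$

$$E\|\tilde z-\zeta\|=E(\|\tilde z-z\|-\lambda)_+\le\lambda^{1-p}\|\tilde z-z\|_p^p\le\lambda^2.$$

In all cases $\zeta\in\mathcal Z$ is $\lambda$-near $z$, with events $E_t$, say. It need not be admissible.

The functions $f_t$ and $Q$ are Lipschitz in the data, uniformly for decisions in $U$. Hence $|J(\tilde z,\cdot)-J(\zeta,\cdot)|\le C\lambda^2$. By Lemma 3.1, the gaps

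$$\varepsilon_t:=G_t^\zeta(\tilde x_{t-1},\tilde x_t)-v_t^\zeta(\tilde x_{t-1})\ge0$$

satisfy $\sum_tE\varepsilon_t\le C\lambda^2$. The same lemma shows that $x_t$ almost surely minimizes $G_t^z(x_{t-1},\cdot)$ on $U$.

Let $\Theta_t^\delta(\xi;x,c)$ be the function that Theorem 2.3 assigns to $F_t(\xi;\cdot)$ and $\sigma_t^\delta(\xi)$. Put $\Delta_t:=\|\tilde x_t-x_t\|$. Lemma 3.2 and Theorem 2.3 a) give

$$\Delta_1\le\Theta_1^\lambda(\xi_1;0,c_1)+\varepsilon_1/\lambda\le\Theta_1^\lambda(\xi_1;0,c_1)+C\lambda.\tag{3.6}$$

For $t\ge2$, let $\delta_t$ be the smallest of the numbers $\lambda,2\lambda,4\lambda,\dots$ that is at least $\Delta_{t-1}$. It is $\mathcal F_{t-1}$-measurable, takes finitely many values, and satisfies $\delta_t\le\lambda+2\Delta_{t-1}$. For every $\delta\ge\lambda$, the process $\zeta$ is $\delta$-near $z$ with the same events. So Lemma 3.2 and Theorem 2.3 a) yield

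$$\Delta_t\le\Theta_t^{\delta_t}(\xi_t;x_{t-1},c_t)+\varepsilon_t/\lambda\qquad\text{a.s. on }E_t\cap\{\delta_t\le1\}.$$

Since $x_{t-1}$ and $\delta_t$ are $\mathcal F_{t-1}$-measurable, (N) and (2.3) bound the conditional expectation of the first term by $C\delta_t$. On $\{\delta_t>1\}$ we have $\Delta_t\le2\delta_t$. The complement of $E_t$ has probability at most $T\lambda$, and there $\Delta_t\le2$. Altogether,

$$E\Delta_t\le C\,E\delta_t+E\varepsilon_t/\lambda+2T\lambda\le C(\lambda+E\Delta_{t-1}).$$

Together with (3.6), this proves the assertion with $\Lambda_\lambda(c_1):=C(\lambda+\Theta_1^\lambda(\xi_1;0,c_1))$. □

One function $\Lambda_\lambda$ serves for all perturbations at once. This allows us to pass to a fixed first-stage cost.

**3.4 Corollary:** Let $z$ be admissible and satisfy (N). For almost every $c_1$ with $\|c_1\|\le R$, the optimal policy $x$ is almost surely unique, and there is $K(c_1)<\infty$ such that

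$$E\|\tilde x-x\|\le K(c_1)\,\lambda\,\big(\log_2(2/\lambda)\big)^2$$

for all $\lambda\in\,]0,1]$ and all $\tilde z,\tilde x$ as in Theorem 3.3.

**Proof:** The function $K:=2\sum_{j\ge0}(j+1)^{-2}\,2^j\Lambda_{2^{-j}}$ is integrable, hence finite almost everywhere. If $2^{-j-1}<\lambda\le2^{-j}$, the hypotheses for $\lambda$ imply those for $2^{-j}$, and the estimate follows. For uniqueness, take $\tilde z=z$ and let $\lambda\to0$. □

We now turn to scenario trees. Let $\omega_2,\dots,\omega_{T+1}$ be independent random vectors in $[0,1]^s$ which generate the filtration. Suppose that $z_t=\Phi_t(\omega_2,\dots,\omega_t)$, where each $\Phi_t$ has admissible values and Lipschitz constant $L\ge1$, and that (N) holds. The approximating problem is obtained by using random vectors $\tilde\omega_t$ in $[0,1]^s$ instead of $\omega_t$, both in the data and in the filtration.

**3.5 Corollary:** Let the pairs $(\omega_t,\tilde\omega_t)$ be independent, with $P(\|\tilde\omega_t-\omega_t\|>r)\le r$ for some $r\in\,]0,1/L]$. Then optimal policies of the two problems satisfy

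$$E\|\tilde x-x\|\le\Lambda_{Lr}(c_1).$$

**Proof:** Pass to the filtration generated by the pairs. By independence, (N) persists, and for each of the two problems (3.2) produces the same functions as before. Hence $x$ and $\tilde x$ remain optimal. The events

$$E_t:=\{\|\tilde\omega_j-\omega_j\|\le r\text{ for }2\le j\le t\}$$

show that $\tilde z$ is $Lr$-near $z$, so Theorem 3.3 applies. □

If the laws $\mu_t$ of the $\omega_t$ are replaced by nearby laws $\nu_t$, Strassen's theorem provides such pairs with $r=\max_t\rho(\mu_t,\nu_t)$.

In particular, let $\tilde\omega_t$ be the conditional expectation of $\omega_t$ with respect to a partition into $n$ congruent cubes, a discretization of the kind used in [14, Corollary 3.4]. Then we may take $r=n^{-1/s}$. The optimal policies of these trees therefore converge in $L^1$ at the rate $O(n^{-1/s})$ in the mean over $c_1$, and at the rate $O(n^{-1/s}\log^2n)$ for almost every $c_1$.

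**3.6 Remark:** Up to the choice of norm, the nested distance of order $p$ in [11] is the infimum of $\|\tilde z-z\|_p$ over bicausal couplings. Under such a coupling, passing to the joint filtration leaves the conditional expectations within each model unchanged. As in the last proof, Theorem 3.3 then applies. In particular, optimal first-stage decisions differ by at most $\Lambda_\lambda(c_1)$ whenever the nested distance is less than $\lambda^{1+1/p}$.

The constants obtained here grow rapidly with $m$ and $T$. We do not claim that they, or the logarithmic factor in Corollary 3.4, are optimal.

## 4. On the sharpness of the exponents and the role of the noise

Theorem 3.3 gives the exponent $1$ for the distance (1.2), the exponent $p/(p+1)$ for the $L^p$-distance, and the exponent $1/2$ for the optimality gap. None of them can be increased. The mechanism is the one known from classification under a margin condition [1].

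**4.1 Proposition:** There is an admissible $z$ satisfying (N) with the following property. For every $c_1$ and $\lambda\in\,]0,1]$ there are an admissible $\tilde z$ and optimal policies $x,\tilde x$ for $z,\tilde z$ such that $E\|\tilde x-x\|=\lambda$. Moreover, $\tilde z$ satisfies both conditions in (3.5), for all $p$, and $\tilde x$ is $\lambda^2$-optimal for $z$.

**Proof:** Let $T=2$, $m=1$ and $Q=0$, with no constraints other than $x_t\in U$. Let $c_2$ be uniform on $[-1,1]$, and obtain $\tilde z$ by changing the sign of $c_2$ on $\{|c_2|\le\lambda/2\}$. This event has probability $\lambda/2$, and on it the data move by at most $\lambda$. The optimal decision $x_2=-\operatorname{sgn}c_2$ changes sign there, while we keep $\tilde x_1=x_1$. Hence $E\|\tilde x-x\|=\lambda$, and the additional cost under $z$ is $\lambda^2/4$. □

For $T=1$ no noise is needed: a generic deterministic cost suffices. One might expect the same in general, provided that all of $c_1,\dots,c_T$ are generic. This is false.

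**4.2 Proposition:** Let $c_1,\dots,c_T$ be deterministic parameters of norm at most $1/20$.

a) Let $T=2$ and $\theta=1/k$, with an integer $k\ge10$. There are admissible $z,\tilde z$ with $\|\tilde z-z\|\le2\theta^2$ whose optimal first-stage decisions are unique and differ by at least $\theta/6$ on a set of costs whose relative volume tends to $1/2$ as $k\to\infty$. The dimensions, $W$, $R$ and $\kappa$ do not depend on $k$.

b) For $T=3$ there is a single admissible $z$ such that, for almost all costs, no estimate
$$E\|\tilde x-x\|\le K\|\tilde z-z\|_\infty^{\,r}$$
with $r>1/2$ and $K<\infty$ holds for all admissible $\tilde z$ in a neighbourhood of $z$.

**Proof:** a) Let the constraints express that $x_1=(u,v,0)\in U$ and $x_2=(u,v,y)\in U$. The linear costs add up to $-\alpha u-\beta v-\gamma y$, with $|\alpha|,|\beta|,|\gamma|\le1/10$. A fair coin is observed before $y$ is chosen. The last stage is the simple recourse term

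$$|y-b^1|+|y-u-b^2|+a^3|v-\theta y-b^3|.$$

Here $b^2$ is uniform on $[-1,1]$, and the other data depend on the coin.

- For heads, $b^1$ is uniform on $[-1,1]$, $a^3=2$ and $b^3=0$.
- For tails, $b^1$ is such a uniform variable rounded to the nearest point of $\theta\mathbb Z$, $a^3=1/4$ and $b^3=e\theta^2$.

We take $e=1$ for $z$ and $e=-1$ for $\tilde z$.

Put $\varphi(s):=(1+s^2)/2$, and let $\varphi_\theta$ be its piecewise linear interpolant on $\theta\mathbb Z$. For $|s|\le1$, the mean distance from $s$ to the uniform variable is $\varphi(s)$, and to the rounded variable it is $\varphi_\theta(s)$. Let $y_1,y_2$ be the decisions for heads and tails. Where all arguments lie in $]-1,1[$, twice the objective equals

$$\begin{aligned}&\varphi(y_1)+\varphi(y_1-u)+2|v-\theta y_1|+\varphi_\theta(y_2)+\varphi(y_2-u)+\tfrac14|v-\theta y_2-e\theta^2|\\&\qquad-2\alpha u-2\beta v-\gamma(y_1+y_2).\end{aligned}$$

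Where also $|v-\theta y_2|<\theta^2$, the second absolute value equals $\theta^2-e(v-\theta y_2)$. We make this replacement, minimize, and then check that the minimizer lies in the open region just described.

Since $2|\beta|+1/4<2$, minimization in $v$ gives $v=\theta y_1$. The remaining function of $(u,y_1,y_2)$ is strictly convex. At a point with $y_2\in\theta\mathbb Z$, its optimality conditions are

$$2y_1-u=\gamma+2\beta\theta+\tfrac{e\theta}4,\qquad2u-y_1-y_2=2\alpha,\qquad\big|\gamma-\tfrac{e\theta}4+u-2y_2\big|\le\tfrac\theta2.\tag{4.1}$$

Suppose that some $y_2\in\theta\mathbb Z$ satisfies

$$|\alpha+\gamma+\beta\theta/2-y_2|\le\theta/4.\tag{4.2}$$

The relative volume of the set of such costs tends to $1/2$. The two equations in (4.1) give

$$u=\tfrac13\big(4\alpha+\gamma+2\beta\theta+2y_2+\tfrac{e\theta}4\big).\tag{4.3}$$

The left side of the inequality in (4.1) then equals $\frac13|4(\alpha+\gamma+\beta\theta/2-y_2)-e\theta/2|$. By (4.2), this is at most $\theta/2$ for both signs $e$.

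From (4.1) we get $2|y_1-y_2|\le\theta/2+2|\beta|\theta+\theta/2<2\theta$. Hence $|v-\theta y_2|<\theta^2$. Also $|u|,|v|,|y_1|,|y_2|<1/2$, by (4.2) and (4.3). The point is thus a strict local minimizer of the true objective, and by convexity its unique minimizer. By (4.3), the values of $u$ for $e=\pm1$ differ by $\theta/6$.

b) Insert a first stage with $x_1=0$. After it, an integer $N\ge4$ is observed, with $P(N=n)$ proportional to $n^{-2}$. The problem then continues as in a), with $\theta=2^{-N}$ and $e=1$. Let $\tilde z^{\,n}$ be obtained by taking $e=-1$ on $\{N=n\}$, so that $\|\tilde z^{\,n}-z\|_\infty\le2\cdot4^{-n}$.

For almost all costs, the binary expansion of $\alpha+\gamma$ modulo $1$ contains three consecutive zeros infinitely often. Thus $2^n(\alpha+\gamma)$ is within $1/8$ of an integer for infinitely many $n$. Since $|\beta|/2\le1/20$, condition (4.2) holds for these $\theta=2^{-n}$. Part a) then gives

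$$E\|\tilde x-x\|\ge P(N=n)\,2^{-n}/6,$$

which is not $O(4^{-rn})$ for any $r>1/2$. □

**4.3 Remark:** In this example the two successor nodes share the cost $\gamma$, which keeps $y_1$ and $y_2$ close together whatever its value. Condition (N) rules out such coincidences between nodes.

The other part of (N), that the noise does not affect later data, cannot simply be dropped either. In the model of Proposition 4.1, replace $Q=0$ by $Q(z_3,x)=-c_2x$. Then $c_2$ still has a bounded density, but every second-stage decision is optimal.
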